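# The price of affine invariance for median-based data depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vardi and Zhang attached a depth function to each multivariate median and found a closed form for the depth of the $L_1$-median. We ask how much more invariance such a formula can have. For medians in $\mathbb R^d$, $d\ge2$, that select a majority point and a center of symmetry, and for data with positive real multiplicities, we prove three results. (*i*) If the median is affine equivariant, a continuous summary of $m$ points from which the depth of one fixed point can be updated exactly needs $m(d-1)$ coordinates. The Tukey depth attains this bound, whereas $d+2$ coordinates suffice for the $L_1$-depth. (*ii*) For the same medians, every formula in finitely many sums over the data has worst-case error at least $1/4$, and a deterministic summary of accuracy $\varepsilon$ needs $\varepsilon^{-1/8+o(1)}$ bits on data for which the $L_1$-depth needs $O(\log(1/\varepsilon))$. (*iii*) A connected Lie group of linear maps admits an equivariant median with a closed-form depth if and only if its Lie algebra contains no copy of $\mathfrak{sl}_2(\mathbb R)$.

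## 1. Introduction

Vardi and Zhang (1) measure the depth of a point $y$ by the mass that must be added at $y$ to make it the median. For the $L_1$-median, the depth depends only on the total multiplicity, the multiplicity at $y$, and the weighted sum of the unit vectors from $y$ to the data. These $d+2$ numbers can be accumulated in one pass, after which the data may be discarded.

The $L_1$-depth is not affine invariant, and ref. 1 closes by proposing to remedy this with data-dependent coordinates. Affine invariance is a standard requirement for a depth (2), and there are several constructions of this kind (3–5). They use the data to choose coordinates and then return to the data to compute the unit vectors. We show that the loss of the closed form is unavoidable. Under two mild conditions on the median, an affine invariant depth must remember the line joining $y$ to each observation in general position. We assume neither continuity nor measurability of the median.

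The computational lower bounds that we know of concern particular depths or medians. The Tukey depth is NP-hard when the dimension varies (6), and the planar Tukey and simplicial depths require time of order $m\log m$ (7). Finding the $L_1$-median itself exactly in one pass requires linear memory (8). Bagchi *et al.* (9) give deterministic one-pass approximations of several depths. The number of averages that determine a given functional is studied under the name of elicitation complexity (10). Chen and Cherapanamjeri (11) prove bounds for all affine equivariant estimators, but for statistical error. Our bounds concern memory and hold for all the medians at once.

The difficulty is that almost nothing is known about the depth of an arbitrary median. It equals one at a center of symmetry, and it is small when another point holds nearly all the mass. We connect these two situations by repeatedly exchanging linear images of two clouds that a summary confuses. Passing from confused inputs to the span of their differences is an idea from data streams (12), and the unwanted terms are removed by averaging over Følner sets (13).

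Section 2 gives the definitions and Section 3 the lower bounds. Section 4 constructs further medians with closed-form depths and classifies their possible connected symmetry groups. The proofs are in Section 5.

## 2. Depth and Summaries

Throughout, $d\ge2$. A *cloud* $F$ is a nonempty finite sum of point masses $\delta_x$ in $\mathbb R^d$ with positive real multiplicities. Write $F\{x\}$ for the multiplicity at $x$, $|F|$ for the total multiplicity, and $gF$ for the image of $F$ under a map $g$.

A *median* assigns to each cloud a set $\theta(F)\subset\mathbb R^d$, with $\theta(cF)=\theta(F)$ for $c>0$, such that

$$F\{x\}>|F|/2\ \Rightarrow\ \theta(F)=\{x\},\tag{2.1}$$

$$F\text{ is centrally symmetric about }x\ \Rightarrow\ x\in\theta(F).\tag{2.2}$$

Condition **2.1** is the majority condition of ref. 1, with ties left free. Condition **2.2** is automatic if $\theta$ is single-valued and equivariant under point reflections. We allow $\theta(F)$ to be empty or to have several points, so that all the medians of ref. 1 are included. The depth of $y$ is

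$$D(y;F)=1-\frac{\inf\{w\ge0:\ y\in\theta(F+w\delta_y)\}}{|F|}.\tag{2.3}$$

For a group $\Gamma\subset GL_d(\mathbb R)$, call $\theta$ *$\Gamma$-equivariant* if it commutes with translations and with the elements of $\Gamma$. Affine equivariance is the case $\Gamma=GL_d(\mathbb R)$. We put $y=0$ and write $D(F)=D(0;F)$. Then

$$\begin{aligned}&D(cF)=D(gF)=D(F)&&\text{for }c>0,\ g\in\Gamma,\\&D(F)=1&&\text{if }F\text{ is symmetric about }0,\\&D(F)\le2\,(1-F\{x\}/|F|)&&\text{for }x\ne0.\end{aligned}\tag{2.4}$$

The last line holds because $x$ keeps its majority in $F+w\delta_0$ when $w<2F\{x\}-|F|$.

A *closed form* is an expression $\Psi(\int h\,dF)$, where $h:\mathbb R^d\to\mathbb R^N$ and $\Psi:\mathbb R^N\to\mathbb R$ are arbitrary functions, the same for all clouds. More generally, suppose that a cloud $A$ is replaced by a record $s(A)$ and that further data $G$ then arrive. Define

$$\Delta(A,B)=\sup_G|D(A+G)-D(B+G)|,$$

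where $G$ ranges over all clouds. Call $s$ an *$\varepsilon$-summary* if $s(A)=s(B)$ implies $\Delta(A,B)\le2\varepsilon$, and a *summary* if this holds with $\varepsilon=0$. The condition is necessary for recovering $D(A+G)$ to within $\varepsilon$ from $s(A)$ and $G$. A closed form for $D$ yields the summary $\int h\,dA$. By **2.4**,

$$\Delta(cA,cB)=\Delta(gA,gB)=\Delta(A,B)\quad\text{for }c>0,\ g\in\Gamma.\tag{2.5}$$

**Example 1. The $L_1$-Depth.** The formula of Vardi and Zhang is

$$D(F)=1-\frac{(|R(F)|-F\{0\})^+}{|F|},\qquad R(F)=\sum_{x\ne0}F\{x\}\frac{x}{|x|}.\tag{2.6}$$

This is a closed form with $N=d+2$, and $\Gamma$ is the group of linear similarities.

**Example 2. The Tukey Depth.** As in ref. 1, let $y\in\theta(F)$ if every closed halfspace containing $y$ has mass at least $|F|/2$. This median is affine equivariant and may be empty. Its depth is twice the Tukey (14) depth, truncated at one. At the origin it depends on a nonzero data point only through its direction and multiplicity. Thus $m$ nonzero points of multiplicity one are summarized by $m(d-1)$ spherical angles.

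## 3. Affine Equivariant Medians

In this section $\theta$ is any affine equivariant median.

**Separation Theorem.** *Let $A,B$ be clouds, $\nu=B-A$, and $x\ne0$. Then*

$$|\nu\{x\}|>\sum_{t\ne0,1}|\nu\{tx\}|\quad\Rightarrow\quad\Delta(A,B)>0.\tag{3.1}$$

Consider clouds that avoid the origin and have at most one point on each line through it. If two such clouds give different multiplicities to a line, **3.1** applies at the heavier point. Among these clouds, therefore, every summary determines all the occupied lines and their multiplicities.

**Size of a Summary.** *Suppose that a summary of the clouds $\delta_{x_1}+\dots+\delta_{x_m}$ takes values in $\mathbb R^N$ and is continuous in $(x_1,\dots,x_m)$ on some nonempty open set. Then*

$$N\ge m(d-1).\tag{3.2}$$

Example 2 attains **3.2**. It also shows that the inequality assumed in **3.1** must be strict, because there $\Delta(\delta_x,\delta_{2x})=0$.

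Allowing an error does not restore the advantages of **2.6**.

**Error of a Closed Form.** *For all $N$, $h$ and $\Psi$,*

$$\sup_F\Big|D(F)-\Psi\Big(\int h\,dF\Big)\Big|\ge\frac14.\tag{3.3}$$

*Equality holds for some set-valued affine equivariant median and some closed form.*

**Quantitative Separation Theorem.** *Let $m\ge2$, and let $A,B$ be clouds carried by the points $(j,1,0,\dots,0)$, $j=1,\dots,m$. Then*

$$\Delta(A,B)\ge\frac{1}{5500\,m^7(\log_2m)^3}\cdot\frac{\max_x|B\{x\}-A\{x\}|}{|A|+|B|}.\tag{3.4}$$

Apply **3.4** to the $2^m-1$ nonempty subsets of these points, with $\varepsilon=1/(23000\,m^8(\log_2m)^3)$. An $\varepsilon$-summary must distinguish all of them, so it needs $m=\varepsilon^{-1/8+o(1)}$ bits. For the $L_1$-depth it suffices to record $|A|$ and to round $R(A)$ to within $\varepsilon$, which takes $O(\log(1/\varepsilon))$ bits.

These bounds apply as soon as the symmetry of the $L_1$-median is enlarged at all. The orthogonal group is a maximal subgroup of the group of matrices of determinant $\pm1$ (15, 16). Hence a median that commutes with all similarities and with one other invertible linear map, such as the doubling of one coordinate, is affine equivariant.

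## 4. The Flag Median

There are closed forms with other symmetry groups. A *conformal flag* is a chain of subspaces

$$\{0\}=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_k=\mathbb R^d$$

with a Euclidean norm on each $E_i/E_{i-1}$. A linear map *respects* the flag if it maps each $E_i$ onto itself and induces a similarity on each quotient.

Define the *flag median* by induction on $k$. For $k=0$ the space is a single point. For $k\ge1$, project the cloud to $\mathbb R^d/E_{k-1}$ by $x\mapsto\bar x$. The $L_1$-medians of the projection form a point or a segment. Let $z$ be its midpoint.

- If the coset $z$ contains data, take the flag median of those data within the coset.
- Otherwise, take the mean of all the data with weights $F\{x\}/|\bar x-z|$. This point lies in the coset $z$, because the projected sum of distances has zero gradient at $z$.

For $v\in E_i\setminus E_{i-1}$, let $u(v)$ be the unit vector in $E_i/E_{i-1}$ in the direction of $v$. Put

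$$R_i(y)=\sum_{x-y\in E_i\setminus E_{i-1}}F\{x\}\,u(x-y),\qquad\eta_i(y)=F(y+E_{i-1}).$$

**Depth of the Flag Median.** *The flag median is a single-valued median, equivariant under translations and all maps that respect the flag, and*

$$D(y;F)=1-\frac{\max_{1\le i\le k}\,(|R_i(y)|-\eta_i(y))^+}{|F|}.\tag{4.1}$$

For $k=1$ this is the $L_1$-depth. For $k=d$ it is the depth of a lexicographic median. For $k>1$ it is constant along lines parallel to $E_1$ that miss the data, which limits its statistical use. Its purpose here is to show that the following classification is exact.

**Classification Theorem.** *For a connected Lie subgroup $\Gamma$ of $GL_d(\mathbb R)$,*

$$(a)\iff(b)\iff(c)\iff(d),\tag{4.2}$$

*where the four conditions are as follows.*

(*a*) *Some single-valued $\Gamma$-equivariant median has a closed-form depth.*

(*b*) *Some $\Gamma$-equivariant median has a summary, defined for all clouds and with values in a fixed $\mathbb R^N$, that is continuous in the multiplicities when the data points are held fixed.*

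(*c*) *The Lie algebra of $\Gamma$ has no subalgebra isomorphic to $\mathfrak{sl}_2(\mathbb R)$.*

(*d*) *The elements of $\Gamma$ respect a common conformal flag.*

Conditions (*c*) and (*d*) are classical descriptions of the amenable connected linear groups (cf. ref. 17). The new assertion is their equivalence with (*a*) and (*b*).

## 5. Proofs of 3.1–3.4, 4.1 and 4.2

All signed measures below have finite support. Write $\|\mu\|=\sum_x|\mu\{x\}|$, let $\mu^+$ and $\mu^-$ be the positive and negative parts of $\mu$, and let $\mu^*$ be its image under $x\mapsto-x$.

**Exchange Lemma.** *Let $D$ satisfy **2.4** for any $\Gamma$. Suppose that $x\ne0$ and*

$$\sum_{l=1}^La_l(B_l-A_l)=\delta_x-\delta_{-x}+e,$$

*where $A_l,B_l$ are clouds and $a_l>0$. For a positive integer $n$, put $r=\|e\|+(2/n)\sum_la_l|A_l|$. Then*

$$n\sum_{l=1}^L\Delta(A_l,B_l)\ge\frac{2-r}{2+r}.\tag{5.1}$$

*In particular, if $\|e\|<2$, then $\Delta(A_l,B_l)>0$ for some $l$.*

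*Proof.* Let $\sigma=\delta_x-\delta_{-x}+e$, and set

$$S=\delta_x+\delta_{-x}+e^-+(e^-)^*,\qquad C=\frac1n\sum_la_lA_l.$$

Both $S$ and $S+\sigma=2\delta_x+e^++(e^-)^*$ are clouds, so $S+t\sigma$ is a cloud for $0\le t\le1$. Put

$$F_k=S+(k/n)\sigma+C+C^*,\qquad k=0,\dots,n.$$

In the summand $C$ of $F_k$, replace $(a_l/n)A_l$ by $(a_l/n)B_l$ for $l=1,\dots,L$ in turn. The result is $F_{k+1}$, and by **2.5** the $l$th replacement changes the depth by at most $\Delta(A_l,B_l)$.

The cloud $F_0$ is symmetric, so $D(F_0)=1$. The cloud $F_n$ is $2\delta_x$ plus a positive measure of mass $r$, so $D(F_n)\le2r/(2+r)$. This gives **5.1**. The last assertion follows by taking $n$ large. ∎

**Proof of 3.1.** Write $\mathbb R^d=\mathbb Rx\oplus H$. Let the atoms of $\nu$ outside $\mathbb Rx$ be $z_j=a_jx+b_j$, $j=1,\dots,p$, with $0\ne b_j\in H$. Choose linear functionals $\ell_j$ on $H$ with $\ell_j(b_j)=2a_j$. For $k\in\mathbb Z^p$, define invertible linear maps by

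$$g_k^\pm(ax+b)=\Big(\pm a+\sum_{j=1}^pk_j\ell_j(b)\Big)x+b,\qquad a\in\mathbb R,\ b\in H.$$

If $k'$ is obtained from $k$ by adding one to $k_j$, then $g_k^+z_j=g_{k'}^-z_j$. Consider

$$\sigma=K^{-p}\sum_{k\in\{1,\dots,K\}^p}(g_k^+\nu-g_k^-\nu).$$

The contribution of $z_j$ telescopes in $k_j$ and has norm at most $2|\nu\{z_j\}|/K$. An atom $tx$ contributes $\nu\{tx\}(\delta_{tx}-\delta_{-tx})$, which is zero for $t=0$. Therefore $\sigma/\nu\{x\}=\delta_x-\delta_{-x}+e$, where

$$\|e\|\le\frac{2}{|\nu\{x\}|}\Big(\sum_{t\ne0,1}|\nu\{tx\}|+\frac{\|\nu\|}{K}\Big)<2$$

for large $K$. Apply the lemma to the pairs $(g_k^\pm A,g_k^\pm B)$, reversing a pair when its coefficient is negative. By **2.5**, $\Delta(A,B)>0$. ∎

**Proof of 3.2.** The open set contains a product of $m$ balls that avoid the origin, such that no line through the origin meets two of them. In each ball take a $(d-1)$-dimensional disc lying in a hyperplane that misses the origin. Different points of the product of the discs occupy different sets of lines. By **3.1**, the summary is injective on this product. Invariance of domain now gives $N\ge m(d-1)$. ∎

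**Proof of 3.3.** Let $\varepsilon$ be the supremum. If two clouds differ by $g\sigma$, where $g\in GL_d(\mathbb R)$ and $\int h\,d\sigma=0$, then their depths differ by at most $2\varepsilon$, as one sees by applying $g^{-1}$.

Choose finitely many points whose images form a basis of the span of $h(\mathbb R^d)$. Every $v$ in this span then equals $\int h\,de$ for some $e$ with $\|e\|\le c|v|$, where $c>0$ is a constant. Fix $\gamma>0$. A line missing the origin is uncountable, so it contains distinct points $x,z$ with $|h(x)-h(z)|\le\gamma/c$. We obtain

$$\sigma=\delta_x-\delta_z+e,\qquad\int h\,d\sigma=0,\qquad\|e\|\le\gamma.$$

Because $x$ and $z$ are linearly independent, some $g\in GL_d(\mathbb R)$ has $gx=z$ and $gz=-x$. Put $C=e^-+ge^-$ and $F=\delta_x+\delta_{-x}+C+C^*$. Then $F$, $F+g\sigma$ and

$$F+g\sigma+\sigma=2\delta_x+e^++ge^++C^*$$

are clouds. The first has depth one and the last has depth at most $2\gamma$. Hence $4\varepsilon\ge1-2\gamma$ for every $\gamma>0$.

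For equality, let $F^y$ be $F$ with its mass at $y$ removed. Define $\alpha(y;F)=0$ if $F^y$ is zero or symmetric about $y$. Otherwise, define $\alpha(y;F)=1/2$ if

$$\sum_{x\ne y}F\{x\}\frac{g(x-y)}{|g(x-y)|}=0\quad\text{for some }g\in GL_d(\mathbb R),$$

and $\alpha(y;F)=1$ if there is no such $g$. Let $y\in\theta(F)$ if and only if $F\{y\}\ge\alpha(y;F)|F^y|$.

This rule is affine equivariant and satisfies **2.2**. If $x$ has a majority, then $x\in\theta(F)$, while every $y\ne x$ has $\alpha(y;F)=1$ and $F\{y\}<|F^y|$. Thus **2.1** holds. The depth is

$$D(F)=1-\frac{(\alpha(0;F)|F^0|-F\{0\})^+}{|F|}.$$

Replace $\alpha(0;F)$ by $1/4$ when $R(F)=0$ and by $3/4$ otherwise. This changes $\alpha(0;F)$ by exactly $1/4$, and gives a closed form with error at most $1/4$. ∎

**Proof of 3.4.** The proof of **3.1** uses exponentially many linear maps. We reduce their number by treating one prime at a time.

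Put $\lambda=\log_2m$, and let $\kappa$ be the maximum in **3.4**. We may assume $\kappa>0$. Let $[t]$ denote the unit mass at $(t,1,0,\dots,0)$. Every invertible affine map of $t$ is induced by an element of $GL_d(\mathbb R)$. Write $\tau_a$ for the translation $t\mapsto t+a$.

After exchanging $A$ and $B$ if necessary, $\nu=(B-A)/\kappa$ has coefficient one at some $t=i$. Its image under $t\mapsto a+b(t-i)$, $b\ne0$, is

$$\nu_{a,b}=[a]-\sum_{j\in J}c_j[a+jb].$$

Here $J$ consists of $m-1$ nonzero integers of absolute value less than $m$, and $|c_j|\le1$.

Say that $\mu$ has *type* $(L,\Lambda,\rho)$ if there are at most $L$ maps $g_l\in GL_d(\mathbb R)$ and real numbers $a_l$ with

$$\sum_l|a_l|\le\Lambda,\qquad\Big\|\mu-\sum_la_lg_l\nu\Big\|\le\rho.$$

Types add when measures are added. They are preserved by invertible linear maps and by multiplication by numbers in $[-1,1]$. Let $U=K^{-1}\sum_{k=1}^K[k]$, where $K$ will be chosen below. For integers $s$,

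$$\|U-\tau_sU\|\le2|s|/K.\tag{5.2}$$

*Step 1. If $q\le m$ is a power of a prime $p$ and $a\in\{0,\dots,q-1\}$, then $U-\tau_{a/q}U$ has type $(2Km^2,\,2,\,2m^2/K)$.*

Let $P$ be the largest power of $p$ not exceeding $m$, and put $Q=qP\le m^2$. Define

$$\sigma=\frac1{KQ}\sum_{k=1}^K\sum_{v=1}^Q\nu_{k,v/Q}=U-\sum_{j\in J}c_jW_j,\qquad W_j=\frac1Q\sum_{v=1}^Q\tau_{jv/Q}U.$$

For $j\in J$, the number $\gcd(j,Q)$ is a power of $p$ less than $m$, so it divides $P$. Hence $jb\equiv aP\pmod Q$ for some integer $b$. Let $v\mapsto v'$ be the permutation of $\{1,\dots,Q\}$ with $v'\equiv v+b\pmod Q$. Then

$$\frac{jv}Q+\frac aq-\frac{jv'}Q$$

is an integer of absolute value at most $m$. By **5.2**, $\|W_j-\tau_{a/q}W_j\|\le2m/K$. Thus $\sigma-\tau_{a/q}\sigma$ is within $2m^2/K$ of $U-\tau_{a/q}U$, as required.

*Step 2. For $j\in J$, let $U_j=K^{-1}\sum_{k=1}^K[jk]$. Then $U_j-\tau_1U_j$ has type $(2\lambda Km^2,\,2\lambda,\,3\lambda m^2/K)$.*

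By partial fractions, $1/j=s+\sum_qa_q/q$, where $q$ runs over the maximal prime powers dividing $j$, and $s,a_q$ are integers with $0\le a_q<q$. The sum has at most $\lambda$ terms, so $|s|\le\lambda+1$. Perform these translations in succession, using Step 1 and **5.2**. Because $2(\lambda+1)\le\lambda m^2$, the measure $U-\tau_{1/j}U$ has the stated type. Now apply $t\mapsto jt$.

*Step 3. Conclusion.* Let $\sigma_0=K^{-1}\sum_{k=1}^K\nu_{0,k}=[0]-\sum_jc_jU_j$. Then

$$[0]-[1]=\sigma_0-\tau_1\sigma_0+\sum_{j\in J}c_j(U_j-\tau_1U_j)$$

has type $(2\lambda Km^3,\,2\lambda m,\,3\lambda m^3/K)$. For linearly independent $x$ and $z$, both $\delta_x-\delta_z$ and $\delta_z-\delta_{-x}$ are images of $[0]-[1]$ under $GL_d(\mathbb R)$. Add them and take $K=\lceil24\lambda m^3\rceil$. It follows that $\delta_x-\delta_{-x}$ has type

$$(100\lambda^2m^6,\ 4\lambda m,\ 1/4).$$

Apply the lemma with coefficients $|a_l|/\kappa$, omitting zero terms and reversing pairs as before. With $M=|A|+|B|\ge\kappa$, choose

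$$n=\lceil32\lambda mM/\kappa\rceil\le33\lambda mM/\kappa.$$

Then $r\le1/2$, and **5.1** gives $100\lambda^2m^6n\,\Delta(A,B)\ge3/5$. This implies **3.4**. ∎

**Proof of 4.1.** Each step of the construction commutes with translations and with maps that respect the flag. These include $x\mapsto-x$, so **2.2** holds.

By the optimality criterion for the $L_1$-median (1), $\bar y$ is an $L_1$-median of the projected cloud if and only if $|R_k(y)|\le\eta_k(y)$. Indeed, $\eta_k(y)-|R_k(y)|$ is the least derivative at $\bar y$ of the convex cost over unit directions. This argument includes collinear clouds, and shows that $\bar y$ is the only minimizer when the inequality is strict.

If the coset of $y$ contains no data, then $R_i(y)=0$ and $\eta_i(y)=0$ for $i<k$. Induction on $k$ therefore gives

$$|R_i(y)|<\eta_i(y)\ \text{ for all }i\quad\Rightarrow\quad\theta(F)=\{y\}\quad\Rightarrow\quad|R_i(y)|\le\eta_i(y)\ \text{ for all }i.$$

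A majority at $y$ implies the strict inequalities, which proves **2.1**. Adding $w\delta_y$ increases every $\eta_i(y)$ by $w$ and changes no $R_i(y)$. Formula **4.1** follows. ∎

**Proof of 4.2.** Formula **4.1** gives (*d*) ⇒ (*a*), and the summary $\int h\,dF$ gives (*a*) ⇒ (*b*).

(*b*) ⇒ (*c*). Let $\mathcal N$ be the span of all $B-A$ with $\Delta(A,B)=0$. It is $\Gamma$-invariant by **2.5**. A continuous map from $(0,\infty)^{N+1}$ to $\mathbb R^N$ is not injective, so any $N+1$ point masses are linearly dependent modulo $\mathcal N$. Hence $\mathcal N$ has codimension at most $N$.

Let $V$ be the space of bounded functions on $\mathbb R^d$ that annihilate $\mathcal N$. It has finite dimension, and $\Gamma$ acts on it by isometries of the supremum norm. By the lemma, $\delta_x-\delta_{-x}$ has distance at least two from $\mathcal N$ when $x\neq0$. The Hahn–Banach theorem gives

$$\text{for each }x\ne0,\text{ some }f\in V\text{ has }f(x)\ne f(-x).\tag{5.3}$$

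Suppose that (*c*) fails. Every finite-dimensional representation of $\mathfrak{sl}_2(\mathbb R)$ integrates to $SL_2(\mathbb R)$, so there is a locally injective homomorphism $SL_2(\mathbb R)\to\Gamma$. Its action on $V$ is trivial. This is the theorem of von Neumann and Wigner (18), and we include an argument because the action is not assumed continuous.

The matrices $\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$ act as commuting isometries. They are therefore simultaneously diagonalizable over $\mathbb C$, with finitely many characters $\chi$ of $(\mathbb R,+)$. Conjugation by diagonal matrices shows that the multiplicative group of numbers $c>0$ permutes these characters by $\chi(t)\mapsto\chi(ct)$. A divisible group acts trivially on a finite set. Thus $\chi(2t)=\chi(t)$, and $\chi=1$. The same holds for the transposed matrices, and the two families generate $SL_2(\mathbb R)$.

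On the other hand, the subgroup $SO(2)$ acts nontrivially on $\mathbb R^d$. It rotates some invariant plane through all angles, so it carries some $x\ne0$ to $-x$. Then $f(x)=f(-x)$ for all $f\in V$, contrary to **5.3**.

(*c*) ⇒ (*d*). We use three standard facts (19, 20). A noncompact real semisimple Lie algebra contains $\mathfrak{sl}_2(\mathbb R)$. A Lie algebra of matrices acting irreducibly is the direct sum of its center and a semisimple ideal. A connected Lie group with a compact semisimple Lie algebra is compact.

Let $\mathfrak s$ be a Levi factor of the Lie algebra $\mathfrak g$ of $\Gamma$. By (*c*), $\mathfrak s$ is compact. Take a maximal chain of $\Gamma$-invariant subspaces $E_i$. On each irreducible quotient $E_i/E_{i-1}$, the image of $\mathfrak g$ is the sum of its center and the image of $\mathfrak s$. The latter generates a compact group $S$.

By Schur's lemma, the center and the identity generate an associative algebra isomorphic to $\mathbb R$ or $\mathbb C$. Its elements of modulus one form a compact group $T$ that commutes with $S$. Because $\Gamma$ is connected, it acts on the quotient by positive multiples of elements of $TS$. A Euclidean norm invariant under the compact group $TS$ makes all these maps similarities. ∎

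## 6. Remark

The lower bounds in Section 3 use only **2.4**. They therefore hold for every affine invariant function $D$ with those three properties, whether or not it comes from a median. The third property cannot be dropped, since the Mahalanobis depth is affine invariant and is a function of the first two moments.

The bounds are worst-case statements about deterministic summaries, and their proofs use the real multiplicities allowed in ref. 1. The medians that attain **3.2** and **3.3** are not single-valued, and we have not determined the best constants for single-valued medians. Nor do we claim that the exponent $1/8$ is optimal. For the subsets considered after **3.4**, the sample size and $O(1/\varepsilon)$ quantiles form an $\varepsilon$-summary for the Tukey depth, for every $m$ and $\varepsilon$. Whether every affine equivariant median needs $\varepsilon^{-1+o(1)}$ bits when $m$ is polynomial in $1/\varepsilon$ remains open.
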